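# Exact Minimax Risk of Score-Based Diffusion with G-Modeling in Heteroscedastic Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based diffusion with $G$-modeling (SDGM) estimates the prior of a Gaussian location mixture by denoising score matching. For compactly supported priors on $\mathbb R^d$, Chen and Cui [2025] bounded its time-integrated score error by $(\log n)^{2d+3}/n$ under an early-stopping condition. We determine the worst-case risk for every weighting of the diffusion times. It has order $D_n/n$ for an explicit effective dimension $D_n$, and no estimator does better. Whenever $D_n\to\infty$, both the SDGM risk and the minimax risk equal $(1+o(1))D_n/n$. On the widest time window allowed by Chen and Cui, $D_n\sim(\log n/\log\log n)^d/d!$. The result needs no early stopping, and it holds with the same constant for the heteroscedastic objective used in practice. We also show that SDGM adapts, at the minimax rate, to the dimension of an unknown semialgebraic set carrying the prior. No estimator has such a gain uniformly over smooth curves.

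## 1 Introduction

Large scientific surveys often report each measurement together with its own error covariance. The usual empirical Bayes model for such data is

$$X_i=\theta_i^*+Z_i,\qquad \theta_i^*\overset{\text{i.i.d.}}{\sim}G^*,\qquad Z_i\sim\mathcal N(0,\Sigma_i),\qquad i=1,\dots,n. \tag{1}$$

Here the $\theta_i^*$ and $Z_i$ are independent, the $\Sigma_i$ are known, and the prior $G^*$ on $\mathbb R^d$ is unknown. By Tweedie's formula, the Bayes denoiser is determined by the score of the marginal density of $X_i$.

Chen and Cui [2025] proposed to estimate $G^*$ by adding further noise to the data and matching scores along the resulting diffusion. Their main theorem assumes that $G^*$ is compactly supported and that the added variance is at least a fraction $1/\log n$ of the observational variance. It bounds the integrated score error and the squared Hellinger error by $(\log n)^{2d+3}/n$, and the squared Wasserstein error by $1/\log n$. This leaves open whether the method is statistically efficient and what early stopping does to its risk. The authors also ask for rates governed by the intrinsic dimension of the prior.

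### 1.1 Our Methods and Contributions

Write $K_n=\log n/\log\log n$.

**Finding the exact risk.** For every weighting of the noise levels, SDGM attains the minimax order $D_n/n$. If $D_n\to\infty$, it also attains the minimax constant. When the added variance ranges uniformly from $h$ to $1$ times the observational variance, $D_n$ is as follows.

| Early stopping level $h$ | Effective dimension $D_n$ |
|---|---|
| $hK_n\to0$, including $h=0$ and $h=1/\log n$ | $\sim K_n^d/d!$ |
| $hK_n\to c\in(0,\infty)$ | $\sim\frac{K_n^d}{(d-1)!}\int_0^1x^{d-1}e^{-cx}\,dx$ |
| $hK_n\to\infty$ and $h\to0$ | $\sim h^{-d}$ |
| $h>0$ fixed | $\asymp1$ |

We also improve the Hellinger and Wasserstein parts of the theorem.

**Handling heteroscedastic noise.** Chen and Cui analyze a pooled objective but implement a conditional one. Our exact result holds for the conditional objective, with a leading constant that does not depend on the covariances. For the pooled objective we prove the upper bound $O(D_n/n)$.

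**Adapting to low-dimensional priors.** If $G^*$ lies on a semialgebraic set of dimension $r\ge1$, the same estimator attains the minimax rate with $d$ replaced by $r$.

The proof replaces entropy bounds by a linearization. In moment coordinates, the nonconvex objective is quadratic near its minimizer up to an error $o(1/n)$. The risk is then bounded by a trace. We evaluate this trace by comparison with the Ornstein–Uhlenbeck operator, whose action on moments is the same for every $\Sigma_i$.

### 1.2 Related Work

**Rates at the observational noise level.** For $d=1$ and compact support, the minimax squared Hellinger and score risks have orders $K_n/n$ and $K_n^2/n$ [Polyanskiy and Wu, 2021, Chen and Wu, 2026, Kang et al., 2026]. For sub-Gaussian priors in dimension $d$, they have orders $(\log n)^d/n$ [Wang and Li, 2026] and $(\log n)^{d+1}/n$ [Liu, 2026]. These results concern a single noise level, homoscedastic data and other estimators. Soloff et al. [2025] give near-parametric rates for maximum likelihood in model (1).

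**Score matching with $G$-modeling.** After Chen and Cui [2025], the closest work is Ghosh et al. [2025], who study score matching with no added noise. Their October 2026 version proves the rate $(\log n)^4/n$ for $d=1$ and gives a homoscedastic multivariate extension.

**Polynomials and moments.** The use of weighted Bernstein inequalities for Gaussian mixtures is due to Chen and Wu [2026], and Lemma 1(i) is a multivariate version of their idea. Moment expansions of mixtures are standard [Wu and Yang, 2020]. Related Hermite approximations appear in Jung and Gao [2026] and Han et al. [2026]. Zhang and Volgushev [2026] use moments to show that maximum likelihood adapts to finitely supported priors. The deconvolution rate $1/K_n$ is known for other estimators [Wu and Yang, 2020, Capitao-Miniconi et al., 2023]; we show that SDGM attains it.

## 2 SDGM: Score-based Diffusion with G-Modeling

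Observation $i$ is diffused by $dX_i^{(t)}=g(t)\Sigma_i^{1/2}dB_t$. As in the proofs and experiments of Chen and Cui, all observations share the coefficient $g$. We measure time by the variance multiplier $a=\int_0^tg^2$, normalized so that the data are observed at $a=1$, and we write $h=a-1$.

A *schedule* is a probability measure $\nu$ on $[1,2]$, possibly depending on $n$. It is a *window on* $[a_0,a_1]$ if it lies between $\frac12$ and $2$ times the uniform law on that interval.

Let $\varphi_a$ be the density of $\mathcal N(0,aI_d)$, and let $P_hF=F*\varphi_h$, with $P_0F=F$. Put $Y_i=\Sigma_i^{-1/2}X_i$ and

$$f_{G,i,a}(y)=\int\varphi_a(y-\Sigma_i^{-1/2}\theta)\,dG(\theta),\qquad s_{G,i,a}=\nabla\log f_{G,i,a}.$$

**The conditional objective.** For $h>0$ and a standard normal $Z$, integration by parts gives

$$\mathbb E\big|s(y+\sqrt hZ)+Z/\sqrt h\big|^2=P_h\big(|s|^2+2\operatorname{div}s\big)(y)+d/h.$$

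Dropping the last term, which does not involve $G$, leads to

$$\mathcal J(G)=\frac1n\sum_{i=1}^n\int P_{h}\big(|s_{G,i,a}|^2+2\operatorname{div}s_{G,i,a}\big)(Y_i)\,d\nu(a). \tag{2}$$

For uniform $\nu$ and equal covariances, this is objective (8) of Chen and Cui. For unequal covariances, it is the training objective of their Appendix C. It remains finite without early stopping.

**The pooled objective.** Let $\bar f_{G,a}=\frac1n\sum_if_{G,i,a}$ and $\hat f_a=\frac1n\sum_i\varphi_h(\cdot-Y_i)$. With $|u|_\Sigma^2=u^\top\Sigma u$, set

$$\bar{\mathcal J}(G)=\frac1n\sum_{i=1}^n\int P_h\big(|\nabla\log\bar f_{G,a}-\nabla\log\hat f_a|^2_{\Sigma_i}\big)(Y_i)\,d\nu(a). \tag{3}$$

After a dilation by $\sqrt a$, objective (11) of Chen and Cui is (3) with the window $d\nu\propto a\,da$.

## 3 Theoretical Guarantees

The score and density losses are

$$\mathfrak F_a(G)=\frac1n\sum_i\int|s_{G,i,a}-s_{G^*,i,a}|^2f_{G^*,i,a},\qquad \mathfrak H_a^2(G)=\frac1{2n}\sum_i\int\big(\sqrt{f_{G,i,a}}-\sqrt{f_{G^*,i,a}}\big)^2,$$

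and $\mathfrak F_\nu=\int\mathfrak F_a\,d\nu$. The losses $\bar{\mathfrak F}_\nu$ and $\bar{\mathfrak H}_a^2$ are defined in the same way from the pooled densities. On a window, the time-cumulative Fisher divergence of Chen and Cui has the order of $(a_1-a_0)\bar{\mathfrak F}_\nu$. For equal covariances, $\bar{\mathfrak F}_\nu=\mathfrak F_\nu$.

Let $\mathcal P(S)$ be the set of probability measures on $S$. Let $\mathfrak R_\nu(S)$ be the minimax risk for the loss $\mathfrak F_\nu$ over $G^*\in\mathcal P(S)$. The infimum runs over all estimators of the scores, whether or not they come from a prior.

**Assumption 1.** *$G^*\in\mathcal P(\Theta)$ with $\Theta=[-M,M]^d$ and $M>0$. Moreover $\underline\sigma I_d\preceq\Sigma_i\preceq\bar\sigma I_d$ for all $i$, where $\underline\sigma>0$.*

Estimators are measurable minimizers over $\mathcal P(\Theta)$. Unless stated otherwise, constants depend only on $d,M,\underline\sigma,\bar\sigma$. All $o(1)$ terms are uniform in $G^*$, $\nu$ and the $\Sigma_i$, and $n$ is sufficiently large.

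Define

$$\tau_K(a)=\sum_{1\le k\le K}\binom{k+d-1}{d-1}k\,a^{-k-1},\qquad D_n=\int\tau_{K_n}\,d\nu,\qquad m(a)=\min\Big\{K_n,\frac1{a-1}\Big\}. \tag{4}$$

Since $e^{-kh}\le a^{-k}\le e^{-kh/2}$, we have $\tau_{K_n}\asymp m^{d+1}$. Also $D_n\ge d/4$. For a window,

$$D_n\asymp m(a_0)^d\min\Big\{m(a_0),\frac1{a_1-a_0}\Big\}. \tag{5}$$

**Theorem 1** (Homoscedastic noise). *Let Assumption 1 hold with $\Sigma_i=\Sigma$. Let $\nu$ be any schedule, and let $\hat G$ minimize (2).*

*Score estimation:*

$$(1-o(1))D_n\le n\,\mathfrak R_\nu(\Theta)\le n\sup_{G^*}\mathbb E\,\mathfrak F_\nu(\hat G)\le(1+o(1))D_n+CD_n^{1-\frac1{2d+2}}. \tag{6}$$

*Density estimation: if $\nu$ is a window on $[a_0,a_1]$, then*

$$\mathbb E\,\mathfrak H^2_{a_0}(\hat G)\le C\frac{D_n}n, \tag{7}$$

$$\mathbb E\,\mathfrak H^2_1(\hat G)+K_n^{-1}\,\mathbb E\,\mathfrak F_1(\hat G)\le Ce^{CK_n(a_0-1)}\frac{D_n}n. \tag{8}$$

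*For every $a\in[1,2]$, the minimax risk for $\mathfrak H_a^2$ is at least $c\,m(a)^d/n$.*

*Deconvolution:*

$$\mathbb E\,W_2^2(\hat G,G^*)\le C\Big(\frac{\log\log n}{\log n}\Big)^2, \tag{9}$$

*and this order is minimax.*

By (5), we always have $(a_1-a_0)D_n\lesssim K_n^d$ and $D_n\lesssim K_n^{d+1}$. Thus all three bounds of Chen and Cui are improved on every window they allow. If the window length is bounded below, (7) has the minimax order.

Chen and Cui also remark that estimation at the observational noise level must pay a smoothing cost of order $n^{-2/(d+4)}$. By (8), the risk there is $n^{-1+o(1)}$ for every window. It has the minimax order if the window length is bounded below and $a_0-1=O(1/K_n)$.

**Theorem 2** (Heteroscedastic noise). *Let Assumption 1 hold.*

*(a) Every conclusion of Theorem 1 holds for the minimizer of (2) with unequal covariances.*

*(b) Let $\hat G$ minimize (3), where $\nu$ is a window on $[a_0,a_1]$ with $a_0-1\ge n^{-1/(20(d+1))}$. Then (9) holds, and*

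$$\mathbb E\,\bar{\mathfrak F}_\nu(\hat G)+\mathbb E\,\bar{\mathfrak H}^2_{a_0}(\hat G)\le CD_n/n.$$

In part (b), the Wasserstein bound concerns $G^*$ itself. The earlier bound concerned an average of its linear images.

**Theorem 3** (Low-dimensional priors). *Let Assumption 1 hold, let $\nu$ be any schedule, and let $\hat G$ minimize (2) over all of $\mathcal P(\Theta)$.*

*(a) Let $S\subset\Theta$ be a semialgebraic set of dimension $r\ge1$. With constants depending also on $S$,*

$$\sup_{G^*\in\mathcal P(S)}\mathbb E\,\mathfrak F_\nu(\hat G)\asymp\mathfrak R_\nu(S)\asymp\frac1n\int m(a)^{r+1}\,d\nu(a).$$

*(b) Let $d\ge2$ and $q\in\mathbb N$. There are curves $S_n\subset\Theta$, each the graph of a map $[-M,M]\to\mathbb R^{d-1}$ with $C^q$ norm at most one, such that $\mathfrak R_\nu(S_n)\ge c_qD_n/n$.*

The circle and the letter "A" in the experiments of Chen and Cui are semialgebraic with $r=1$. On the window $[1,2]$, their risk is therefore $O(K_n/n)$ in every fixed ambient dimension. Part (b) shows that a bound on finitely many derivatives of the support cannot replace algebraicity.

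## 4 Discussions, Limitations, and Future Work

The $\binom{k+d-1}{d-1}$ moments of degree $k$ can be estimated as long as $k$ is below about $K_n$. Each of them contributes $ka^{-k-1}/n$ to the minimax score risk at level $a$. When $D_n\to\infty$, SDGM incurs no further cost at first order.

**Limitations.** The dimension is fixed, the diffusion coefficient is shared, and the results concern global minimizers. When $D_n$ stays bounded, we obtain the order of the risk but not its constant. On shrinking windows, (7) may exceed the lower bound by a factor of up to $K_n$. Theorem 2(b) is matched by a lower bound when the covariances are equal, but we do not claim that it is sharp for each heteroscedastic design.

**Future work.** The linearization uses the superexponential decay of normalized moments. Priors with unbounded support will need a different argument.

# Supplemental Material

## A Proofs of Results in Section 3

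We work with general covariances and deduce Theorem 1 at the end.

### A.1 Inequalities for a single mixture

Let $H$ be a probability measure on the ball of radius $R=M\sqrt{d/\underline\sigma}$, and let $f_a=H*\varphi_a$. Both $f_{G,i,a}$ and $\bar f_{G,a}$ have this form. Write $\langle\cdot,\cdot\rangle_{(a)}$ and $\|\cdot\|_{(a)}$ for the inner product and norm of $L^2(f_a)$. The adjoint of $\nabla$ is $\nabla^*u=-\operatorname{div}(f_au)/f_a$.

Let $\pi_y(d\vartheta)=\varphi_a(y-\vartheta)H(d\vartheta)/f_a(y)$ be the posterior. Then

$$e^{-C(1+|y|)}\le \frac{f_a}{\varphi_a}\le e^{C(1+|y|)},\qquad\nabla\log f_a=-\frac ya+b,\qquad b(y)=\frac1a\int\vartheta\,d\pi_y. \tag{10}$$

The derivatives of $b$ are multiples of posterior cumulants, so each is bounded. We shall often use

$$\operatorname{Var}_{f_a}F\le C\|\nabla F\|_{(a)}^2,\qquad\|\nabla^*u\|_{(a)}\le C\big(\|u\|_{(a)}+\|\nabla u\|_{(a)}\big). \tag{11}$$

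The first bound is a known Poincaré inequality [Bardet et al., 2018]. To prove it, let $\mu(\vartheta)$ and $V(\vartheta)$ be the mean and variance of $F$ under $\mathcal N(\vartheta,aI_d)$. Cauchy–Schwarz gives $(\mu(\vartheta')-\mu(\vartheta))^2\le e^{4R^2}V(\vartheta)$. Hence $\operatorname{Var}F\le C\int V\,dH$, and the Gaussian Poincaré inequality applies to each $V(\vartheta)$. The second bound follows from the integration-by-parts identity

$$\|\nabla^*u\|^2_{(a)}=\int\big[\operatorname{tr}((\nabla u)^2)-u^\top(\nabla^2\log f_a)u\big]f_a.$$

**Lemma 1** (Bernstein and Jackson inequalities). *Let $w>0$ be smooth with $|\nabla\log w+y/a|\le R$. In $L^2(w)$, let $E_k(F)$ be the distance from $F$ to the polynomials of degree at most $k$.*

*(i) If $F$ is a polynomial of degree at most $k$, then $\|\nabla F\|\le C\sqrt k\,\|F\|$.*

*(ii) There is a constant $k_0$ such that $E_k(F)\le Ck^{-1/2}E_{k-1}(\nabla F)$ for all $k\ge k_0$ and all smooth $F$ with $F,\nabla F\in L^2(w)$.*

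*Proof.* After rescaling and enlarging $R$, we may take $a=1$ and $\nabla\log w=-y+b$ with $|b|\le R$. Polynomials are dense because $w$ has Gaussian tails. Let $\Pi_l$ project onto the polynomials of degree at most $l$ that are orthogonal to all lower degrees. Put $F_l=\Pi_lF$ and $F_{>l}=\sum_{j>l}F_j$.

For $p$ in the range of $\Pi_l$,

$$\langle\partial_jF,p\rangle=\langle\partial_jF_{>l},p\rangle=\langle F_{>l},-\partial_jp+y_jp-b_jp\rangle.$$

Therefore

$$\Pi_l\nabla F=\Pi_l(yF_{l+1})-\Pi_l(bF_{>l}). \tag{12}$$

The polynomial $y\cdot\nabla F_{l+1}-(l+1)F_{l+1}$ has degree at most $l$. Also $yF_{l+1}$ is orthogonal to all degrees below $l$. It follows that

$$(l+1)\|F_{l+1}\|^2=\langle\Pi_l\nabla F_{l+1},\Pi_l(yF_{l+1})\rangle.$$

Put $x=\|\Pi_l(yF_{l+1})\|$ and apply (12) to $F_{l+1}$. This gives $|x^2-(l+1)\|F_{l+1}\|^2|\le Rx\|F_{l+1}\|$, so $|x-\sqrt{l+1}\|F_{l+1}\||\le R\|F_{l+1}\|$. Using (12) again,

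$$\Big|\|\Pi_l\nabla F\|-\sqrt{l+1}\,\|F_{l+1}\|\Big|\le R\|F_{l+1}\|+\|\Pi_l(bF_{>l})\|. \tag{13}$$

For (i), bound the last term by $R\|F\|$, square, and sum over $l<k$.

For (ii), take $L\ge k$. Split $[L,2L)$ into $O(\sqrt L)$ blocks of at most $\sqrt L$ consecutive integers. For $l$ in a block $I$ with last element $l_1$, write $F_{>l}=F_{>l_1}+\sum_{l<j\le l_1}F_j$. Then

$$\sum_{l\in I}\|\Pi_l(bF_{>l})\|^2\le2R^2E_k(F)^2+2R^2\sqrt L\sum_{j\in I}\|F_j\|^2.$$

The sum over all blocks is at most $C\sqrt L\,E_k(F)^2$. Hence (13) gives

$$L\sum_{L\le l<2L}\|F_{l+1}\|^2\le CE_{k-1}(\nabla F)^2+C\sqrt L\,E_k(F)^2.$$

Divide by $L$ and sum over $L=k,2k,4k,\dots$ to get

$$E_k(F)^2\le Ck^{-1}E_{k-1}(\nabla F)^2+Ck^{-1/2}E_k(F)^2.$$

The last term is absorbed for large $k$. ∎

By Jensen's inequality, $P_h$ is a contraction from $L^2(f_a)$ to $L^2(f_1)$. Its adjoint is

$$\mathcal C\chi(y)=\int\chi(x)\kappa(x,y)\,dx,\qquad\kappa(x,y)=f_1(x)\varphi_h(y-x)/f_a(y).$$

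Let $\mathcal C_0$ be the operator with kernel $\kappa_0=\varphi_{h/a}(x-y/a)$, which corresponds to $H=\delta_0$. For $h=0$, both operators are the identity.

**Lemma 2** (Smoothing). *For $h\in(0,1]$ and $\chi\in C_c^\infty$,*

$$\|\nabla^j\mathcal C\chi\|_{(a)}\le C_jh^{-j/2}\|\chi\|_{(1)},\qquad\|\mathcal C_0\chi\|_{(a)}+\|\nabla(\mathcal C-\mathcal C_0)\chi\|_{(a)}\le C\|\chi\|_{(1)}.$$

*Proof.* Put $z=(x-y/a)/\sqrt{h/a}$. The ratio $\mu=\kappa/\kappa_0$ equals

$$\mu=\frac{(f_1/\varphi_1)(x)}{(f_a/\varphi_a)(y)}=\int\exp\Big(\sqrt{h/a}\;\vartheta\cdot z-\frac{h|\vartheta|^2}{2a}\Big)d\pi_y(\vartheta).$$

The first form gives $\nabla_y\mu=-b\mu$. The second gives $\mu^{\pm1}\le e^{C(1+|z|)}$ and $|\mu-1|\le\sqrt h\,e^{C(1+|z|)}$. Since $|\nabla_y^j\kappa_0|\le C_jh^{-j/2}e^{|z|}\kappa_0$, we obtain

$$|\nabla_y^j\kappa|\le C_jh^{-j/2}e^{C|z|}\kappa_0,\qquad|\nabla_y(\kappa-\kappa_0)|\le Ce^{C|z|}\kappa_0.$$

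By Cauchy–Schwarz and the bound on $1/\mu$,

$$\Big(\int|\chi|e^{C|z|}\kappa_0\,dx\Big)^2\le C\int\chi^2\kappa\,dx.$$

The right side integrates against $f_a(y)\,dy$ to $C\|\chi\|_{(1)}^2$. ∎

**Lemma 3** (Variance bounds). *Let $p$ be a polynomial of degree at most $K$ with $p(0)=0$, and put $\rho_a=p(\nabla)\varphi_a/f_a$. Let $A$ be a symmetric matrix field whose derivatives of each order $j\ge0$ are bounded by constants. Set $\eta=P_h\nabla^*(A\nabla\rho_a)$.*

*(a) $\|\eta\|^2_{(1)}\le C\min\{K,1/h\}\,\|\nabla\rho_a\|^2_{(a)}$.*

*(b) Suppose that $h>0$ and that $p$ has no terms of degree at most $k$, where $k\ge1$. Then $\|\eta\|^2_{(1)}\le C_sh^{-1}(kh)^{-s}\|\nabla\rho_a\|^2_{(a)}$ for every $s\in\mathbb N$.*

*(c) Let $A=I_d$. Form $\tilde p$ by multiplying the degree-$k$ part of $p$ by $ka^{-k-1}$, and define $\tilde\rho_a$ and $\tilde\rho_1$ from $\tilde p$. Then*

$$\|\eta\|^2_{(1)}\le\langle\nabla\rho_a,\nabla\tilde\rho_a\rangle_{(a)}+C\|\eta\|_{(1)}\|\nabla\rho_a\|_{(a)}.$$

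*Proof.* Write $p(\nabla)\varphi_a=q\varphi_a$, where $q$ is a polynomial of degree at most $K$. Then $\nabla\rho_a=\rho'-b\rho_a$ with $\rho'=(\nabla q)\varphi_a/f_a$. As $\rho_a$ has mean zero, (11) gives

$$\|\rho_a\|_{(a)}+\|\rho'\|_{(a)}\le C\|\nabla\rho_a\|_{(a)}.$$

Apply Lemma 1(i) with $w=\varphi_a^2/f_a$ to $q$ and to $\nabla q$. This yields

$$\|\nabla\rho_a\|_{(a)}\le C\sqrt K\|\rho_a\|_{(a)},\qquad\|\nabla^2\rho_a\|_{(a)}\le C\sqrt K\|\nabla\rho_a\|_{(a)}. \tag{14}$$

(a) The bound with $K$ follows from (11), (14) and the contraction property of $P_h$. The bound with $1/h$ follows from Lemma 2 and the identity

$$\langle\eta,\chi\rangle_{(1)}=\langle\nabla\rho_a,A\nabla\mathcal C\chi\rangle_{(a)}. \tag{15}$$

(b) Here $q$ is a combination of Hermite polynomials of degree above $k$. Thus, in $L^2(f_a)$, both $\rho_a$ and $\rho'$ are orthogonal to the polynomials of degree below $k$. The absolute value of (15) is therefore at most

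$$\|\rho'\|_{(a)}E_{k-1}(A\nabla\mathcal C\chi)+\|\rho_a\|_{(a)}E_{k-1}(b\cdot A\nabla\mathcal C\chi).$$

For $k>k_0+s$, apply Lemma 1(ii) $s$ times with $w=f_a$, and then Lemma 2. Both approximation errors are at most $C_sk^{-s/2}h^{-(s+1)/2}\|\chi\|_{(1)}$. For smaller $k$, the claim follows from (a).

(c) Let

$$\mathcal L=-\operatorname{div}\nabla+y\cdot\nabla/a=\nabla^*\nabla+b\cdot\nabla$$

be the Ornstein–Uhlenbeck operator, which is symmetric in $L^2(\varphi_a)$. If $p$ is homogeneous of degree $k$, then $\mathcal Lq=(k/a)q$. Moreover, differentiating $\int\varphi_a(y-\vartheta)\kappa_0(x,y)\,dy=\varphi_1(x-\vartheta/a)$ at $\vartheta=0$ gives

$$\int p(\nabla)\varphi_a(y)\,\kappa_0(x,y)\,dy=a^{-k}p(\nabla)\varphi_1(x).$$

By linearity, for every $p$,

$$\langle\tilde\rho_1,\chi\rangle_{(1)}=\langle\rho_a,\mathcal L\mathcal C_0\chi\rangle_{(a)}=\langle\nabla\rho_a,\nabla\mathcal C_0\chi\rangle_{(a)}+\langle\nabla^*(b\rho_a),\mathcal C_0\chi\rangle_{(a)}.$$

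Subtract this from (15), and use Lemma 2 and (11). We get $\|\eta-\tilde\rho_1\|_{(1)}\le C\|\nabla\rho_a\|_{(a)}$, also when $h=0$. Finally, $P_h(\tilde\rho_1f_1)=\tilde\rho_af_a$, so $\langle\eta,\tilde\rho_1\rangle_{(1)}=\langle\nabla\rho_a,\nabla\tilde\rho_a\rangle_{(a)}$. Writing $\|\eta\|^2=\langle\eta,\tilde\rho_1\rangle+\langle\eta,\eta-\tilde\rho_1\rangle$ completes the proof. ∎

### A.2 Control of Fisher risk

#### A.2.1 Moment coordinates

Let $\mathcal V$ consist of the sequences $v=(v_\beta)$, indexed by nonzero multi-indices, with $\sum_\beta x^{|\beta|}|v_\beta|<\infty$ for all $x>0$. Let $e_\beta$ be the unit vectors, and let $\mathcal V_K$ be the span of those with $|\beta|\le K$. Put $p^v(z)=\sum_\beta v_\beta z^\beta/\sqrt{\beta!}$ and

$$\psi^v_{i,a}=p^v(-\Sigma_i^{-1/2}\nabla)\varphi_a,\qquad\rho^v_{i,a}=\frac{\psi^v_{i,a}}{f_{G^*,i,a}},\qquad\bar\rho^v_a=\frac{n^{-1}\sum_i\psi^v_{i,a}}{\bar f_{G^*,a}}.$$

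Norms and adjoints applied to these ratios refer to the density in the denominator.

For a signed measure $\Delta$ of total mass zero, set $v_\beta(\Delta)=\int\theta^\beta d\Delta/\sqrt{\beta!}$. If $v=v(G-G^*)$, Taylor expansion in $\theta$ gives

$$f_{G,i,a}=(1+\rho^v_{i,a})f_{G^*,i,a},\qquad|v_\beta|\le B_\beta:=2M^{|\beta|}/\sqrt{\beta!}.$$

Since $\sum_{|\beta|=k}B_\beta\le2(Md)^k/\sqrt{k!}$, Stirling's formula gives, for fixed $C$ and $x>0$,

$$\sum_{|\beta|\ge xK_n}C^{|\beta|}B_\beta\le n^{-x/2+o(1)}. \tag{16}$$

**Lemma 4** (Coordinate bounds). *Let $\rho^v$ be any $\rho^v_{i,a}$ or $\bar\rho_a^v$. For $j\le2$ and $\varepsilon>0$,*

$$|\nabla^j\rho^{e_\beta}(y)|\le C_\varepsilon^{|\beta|}e^{\varepsilon|y|^2},\qquad|v_\beta|\le C^{|\beta|}\min\big\{\|\rho^v\|_{(a)},\|\nabla\rho^v\|_{(a)}\big\}.$$

*Proof.* Let $k=|\beta|$. The ratio $\varphi_a(y-\Sigma_i^{-1/2}\theta)/\varphi_a(y)$ is entire in $\theta$. On the polydisc of radius $\sqrt k$, it and its first two $y$-derivatives are bounded by

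$$e^{Ck+C\sqrt k|y|}\le C_\varepsilon^ke^{\varepsilon|y|^2/2}.$$

Cauchy's estimate, the bound $\beta!\le k^k$ and (10) give the first claim.

The degree-$k$ part of $p^v$ is $\langle T,z^{\otimes k}\rangle/\sqrt{k!}$ for a symmetric tensor $T$ with $\|T\|^2=\sum_{|\beta|=k}v_\beta^2$. The numerator of $\rho^v$ is $p^{\tilde v}(-\nabla)\varphi_a$, where the tensor of $\tilde v$ is $(\Sigma_i^{-1/2})^{\otimes k}T$ or its average over $i$. In both cases the operator applied to $T$ is symmetric with eigenvalues at least $\bar\sigma^{-k/2}$. It therefore suffices to bound $\tilde v_\beta$.

The polynomial $H_\beta(y)=\mathbb E(y+\mathrm i\sqrt aZ)^\beta$ has mean $\theta^\beta$ under $\mathcal N(\theta,aI_d)$. Hence $\sqrt{\beta!}\,\tilde v_\beta=\langle H_\beta,\rho^v\rangle_{(a)}$. Now use $\|H_\beta\|_{(a)}\le(Ck)^{k/2}\le C^k\sqrt{\beta!}$ and (11). ∎

Define

$$N_a(v)=\frac1n\sum_i\|\rho^v_{i,a}\|_{(a)}^2,\qquad Q_a(v)=\frac1n\sum_i\|\nabla\rho^v_{i,a}\|_{(a)}^2,\qquad\mathcal Z_a(v)=\frac1n\sum_i\eta^v_{i,a}(Y_i),$$

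where $\eta^v_{i,a}=P_h\nabla^*\nabla\rho^v_{i,a}$. Then $\mathbb E\mathcal Z_a(v)=0$. By Lemma 4, $N_a$ and $Q_a$ are positive definite. Put $Q=\int Q_a\,d\nu$ and $\mathcal Z=\int\mathcal Z_a\,d\nu$.

#### A.2.2 Control of the nonlinear terms

Let $v=v(G-G^*)$ and $\delta=\delta(G)=Q(v)^{1/2}$, so that $\delta\le C$. Interpolating between $|v_\beta|\le C^{|\beta|}\delta$ and $|v_\beta|\le B_\beta$ gives

$$|v_\beta|\le\delta^{0.9}\omega_\beta,\qquad\omega_\beta:=C^{|\beta|}B_\beta^{0.1},\qquad\omega\in\mathcal V. \tag{17}$$

**Lemma 5** (Basic inequality). *Let $\hat v=v(\hat G-G^*)$ and $\lambda=n^{-0.1}$. There is an event $\mathcal G_n$ of probability at least $1-Cn^{-2}$ on which $|\hat v_\beta|\le Cn^{-0.4}\omega_\beta$ for all $\beta$, and*

$$\sup_{a\in[1,2]}|\mathfrak F_a(\hat G)-Q_a(\hat v)|\le Cn^{-1.2},\qquad(1-\lambda/2)\,Q(\hat v)\le\mathcal Z(\hat v)+Cn^{-1.1}.$$

*Proof.* For a family $F=(F_{i,a})$, write

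$$\mathbb P_nF=\frac1n\sum_i\int P_hF_{i,a}(Y_i)\,d\nu,\qquad\mathbb PF=\mathbb E\,\mathbb P_nF.$$

Let $\mathcal E(y)=e^{|y|^2/1000}$. Its 200th moment under each $f_{G^*,i,a}$ is bounded. The Jensen and Marcinkiewicz–Zygmund inequalities therefore give

$$|F|\le\mathcal E\quad\Longrightarrow\quad\|(\mathbb P_n-\mathbb P)F\|_{L^{200}}\le Cn^{-1/2}. \tag{18}$$

Each event used below has probability at least $1-Cn^{-2}$ by (18) and Markov's inequality, and $\mathcal G_n$ is their intersection. The first event is $\{\mathbb P_n\mathcal E\le C\}$.

*Expansion.* Drop the indices $i,a$, and put $\rho=\rho^v$ and $u=s_G-s_{G^*}=\nabla\rho/(1+\rho)$. Then

$$\mathcal J(G)-\mathcal J(G^*)=\mathbb P_n\ell_G,\qquad\ell_G=|u|^2-2\nabla^*u,\qquad\mathbb P\ell_G=\mathfrak F_\nu(G).$$

Substituting $u=\nabla\rho-\rho\nabla\rho+\rho^2\nabla\rho/(1+\rho)$ gives

$$\ell_G=-2\nabla^*\nabla\rho+\big[|\nabla\rho|^2+2\nabla^*(\rho\nabla\rho)\big]+r_G.$$

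Every term of $r_G$ has at least three factors among $\rho,\nabla\rho,\nabla^2\rho$. By (17) and Lemma 4, each such factor is at most $C_\varepsilon\delta^{0.9}e^{\varepsilon|y|^2}$. The other factors, including powers of $(1+\rho)^{-1}=f_{G^*}/f_G$, are at most $e^{C(1+|y|)}$. Thus $|r_G|\le C\delta^{2.7}\mathcal E$. The same reasoning gives $\mathfrak F_a(G)=Q_a(v)+O(\delta^{2.7})$ for every $a\in[1,2]$.

The bracket has $\mathbb P$-mean $\delta^2$. It equals $\sum_{\beta,\gamma}v_\beta v_\gamma F_{\beta\gamma}$, where $F_{\beta\gamma}$ does not depend on $G$ and $|F_{\beta\gamma}|\le C^{|\beta|+|\gamma|}\mathcal E$. By (18) and Minkowski's inequality, we may include in $\mathcal G_n$ the event

$$\sum_\beta\omega_\beta|\mathcal Z(e_\beta)|+\sum_{\beta,\gamma}\omega_\beta\omega_\gamma|(\mathbb P_n-\mathbb P)F_{\beta\gamma}|\le n^{-0.49}.$$

Then, simultaneously for all $G$,

$$\mathcal J(G)-\mathcal J(G^*)=\delta^2-2\mathcal Z(v)+O\big(\delta^{2.7}+\delta^{1.8}n^{-0.49}\big),\qquad|\mathcal Z(v)|\le\delta^{0.9}n^{-0.49}. \tag{19}$$

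*Consistency.* The ratio $\varphi_a(y-\Sigma_i^{-1/2}\theta)/\varphi_a(y)$ and its first two $y$-derivatives are $e^{C(1+|y|)}$-Lipschitz in $\theta\in\Theta$. With (10), this gives

$$|\ell_G-\ell_{G'}|\le CW_1(G,G')\,\mathcal E.$$

Fix a small constant $c_0$. Apply (18) on a sufficiently fine finite $W_1$-net of $\mathcal P(\Theta)$, whose size does not depend on $n$. We may then include the event $\sup_G|(\mathbb P_n-\mathbb P)\ell_G|\le c_0$, on which $\mathfrak F_\nu(\hat G)\le c_0$.

Since $|u|\le2R$, Cauchy–Schwarz gives

$$\delta^2=\mathbb P[(1+\rho)^2|u|^2]\le C\mathfrak F_\nu(G)^{1/2}.$$

For $c_0$ small enough, the term $O(\delta^{2.7})$ in (19) is therefore at most $\delta^2/2$ at $G=\hat G$. From $\mathcal J(\hat G)\le\mathcal J(G^*)$ we get $\delta^{1.1}\le Cn^{-0.49}$, and hence $\delta^{0.9}\le Cn^{-0.4}$. This proves the first two claims.

*Comparison along a segment.* The prior $G'=(1-\lambda)\hat G+\lambda G^*$ has coordinates $(1-\lambda)\hat v$. At both $\hat G$ and $G'$, the error in (19) is $O(n^{-1.2})$. Thus $\mathcal J(\hat G)\le\mathcal J(G')$ gives

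$$\lambda(2-\lambda)Q(\hat v)\le2\lambda\mathcal Z(\hat v)+Cn^{-1.2}.$$

Divide by $2\lambda$. ∎

#### A.2.3 Control of the linear term

**Lemma 6** (Trace bound). *Let $K_n\le K\le2K_n$. For a subspace $\mathcal U\subset\mathcal V_K$, put*

$$\xi_a(\mathcal U)=\sup\{\mathcal Z_a(v):v\in\mathcal U,\ Q_a(v)\le1\}.$$

*(a) Suppose that, for all $k\ge1$, the projection of $\mathcal U$ onto the coordinates $|\beta|\le k$ has dimension at most $C_0k^r$. Then $n\,\mathbb E\,\xi_a(\mathcal U)^2\le Cm(a)^{r+1}$, where $C$ depends also on $C_0$ and $r$.*

*(b) $n\,\mathbb E\,\xi_a(\mathcal V_K)^2\le\tau_K(a)+Cm(a)^{d+1/2}$.*

*Proof.* By independence,

$$n\,\mathbb E\mathcal Z_a(v)^2\le S_a(v):=\frac1n\sum_i\|\eta^v_{i,a}\|^2_{(1)}.$$

Choose a $Q_a$-orthonormal basis $(v_j)$ of $\mathcal U$ that diagonalizes $S_a$, and put $\mu_j=S_a(v_j)$. Then $\xi_a^2=\sum_j\mathcal Z_a(v_j)^2$, so $n\,\mathbb E\xi_a^2\le\sum_j\mu_j$.

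Write $m=m(a)$. Lemma 3(a) gives $\mu_j\le Cm$. We claim that

$$\sum_j\sqrt{\mu_j}\le Cm^{r+1/2}. \tag{20}$$

If $m=K_n$, this follows from $\dim\mathcal U\le C_0K^r$. Otherwise $m=1/h$. For $l\ge0$, take $k=2^l\lceil m\rceil$. The elements of $\mathcal U$ whose coordinates vanish up to degree $k$ form a subspace of codimension at most $C_0k^r$. Apply Lemma 3(b) on this subspace with $s=2r+2$. By the min–max principle, all but $C_0k^r$ of the numbers $\sqrt{\mu_j}$ are at most $C\sqrt m\,2^{-l(r+1)}$. Summing over $l$ proves (20). Together with $\mu_j\le Cm$, this proves (a).

For (b), let $\Lambda$ multiply the coordinates of degree $k$ by $ka^{-k-1}$. The linear substitution $z\mapsto-\Sigma_i^{-1/2}z$ preserves degrees. So the map $p\mapsto\tilde p$ of Lemma 3(c) corresponds to the same $\Lambda$ for every $i$. Averaging that inequality over $i$ and using Cauchy–Schwarz gives

$$\mu_j\le Q_a(v_j,\Lambda v_j)+C\sqrt{\mu_j},$$

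where $Q_a(\cdot,\cdot)$ is the associated bilinear form. The first terms sum to $\operatorname{tr}\Lambda=\tau_K(a)$. The second terms are bounded by (20) with $r=d$. ∎

#### A.2.4 The upper bound in (6)

Fix $\epsilon\in(0,1/2)$ and let $K=\lceil(1+\epsilon)K_n\rceil$. Write $\hat v=v'+v''$, where $v'$ is the truncation to $\mathcal V_K$. By (16) and Lemma 4,

$$N_a(v'')+Q_a(v'')\le t_n^2,\qquad t_n=n^{-(1+\epsilon)/2+o(1)}.$$

Also $|\mathcal Z(v'')|\le T_n:=\sum_{|\beta|>K}B_\beta|\mathcal Z(e_\beta)|$, and $\mathbb ET_n=o(1/n)$ by (16) and (18).

Suppose that $\mathcal Z_a(v')\le\xi_aQ_a(v')^{1/2}$ for all $a$, with $\mathbb E\xi_a^2\le n^{-1+o(1)}$. Put $\xi^2=\int\xi_a^2\,d\nu$. By Cauchy–Schwarz,

$$\mathcal Z(v')\le\xi\big(Q(\hat v)^{1/2}+t_n\big)\le\tfrac12\xi^2+\tfrac12Q(\hat v)+\xi t_n.$$

On $\mathcal G_n$, Lemma 5 now gives $(1-\lambda)Q(\hat v)\le\xi^2+2\xi t_n+2T_n+Cn^{-1.1}$. Hence

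$$\mathbb E\big[Q(\hat v)1_{\mathcal G_n}\big]\le(1+o(1))\int\mathbb E\xi_a^2\,d\nu+o(1/n). \tag{21}$$

The same bound holds for $\mathbb E\mathfrak F_\nu(\hat G)$, by Lemma 5 and $\mathfrak F_\nu\le4R^2$.

Take $\xi_a=\xi_a(\mathcal V_K)$ and apply Lemma 6(b). In the sum (4), each term with $k\in[K_n/2,2K_n]$ is at most a constant times each term with $k\in[K_n/4,K_n/2]$. It is therefore at most $C\tau_{K_n}(a)/K_n$. Consequently, uniformly in $a$,

$$|\tau_L(a)/\tau_{K_n}(a)-1|\le C\epsilon+o(1)\qquad\text{if }|L-K_n|\le\epsilon K_n+1. \tag{22}$$

Jensen's inequality gives $\int m^{d+1/2}d\nu\le CD_n^{1-1/(2d+2)}$. Since $\epsilon$ is arbitrary, the upper bound in (6) follows. ∎

#### A.2.5 The upper bound in Theorem 3(a)

Write the Zariski closure of $S$ as $\bar S=\{\Phi=0\}$, where $\Phi$ is a polynomial. We use two standard facts.

- The set $\bar S$ has dimension $r$. For $k\ge1$, the restrictions to $\bar S$ of the polynomials of degree at most $k$ span a space of dimension at most $Ck^r$ [Bochnak et al., 1998, Section 2.8; Cox et al., 2015, Chapter 9].
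- By Łojasiewicz's inequality, there is an integer $\ell\ge1$ with $\operatorname{dist}(\theta,\bar S)^\ell\le C\Phi(\theta)^2$ on $\Theta$ [Bochnak et al., 1998, Corollary 2.6.7].

Let $c(\theta)=(\theta^\beta/\sqrt{\beta!})_{1\le|\beta|\le K}$, so that $v'=\int c\,d(\hat G-G^*)$. Let $\mathcal U$ be the span of the vectors $\partial^\gamma c(\theta)$ with $\theta\in\bar S$ and $|\gamma|<\ell$. For each $\gamma$, the coordinates of $\partial^\gamma c$ with $|\beta|\le k$ are polynomials of degree at most $k$. By the first fact, Lemma 6(a) applies to $\mathcal U$.

Let $\Pi$ be the $Q_a$-orthogonal projection of $\mathcal V_K$ onto $\mathcal U$. The polynomial

$$\zeta(\theta)=\mathcal Z_a\big((I-\Pi)c(\theta)\big)$$

vanishes on $\bar S$ together with its derivatives of order below $\ell$. Let $\Upsilon_a$ be the supremum of $|\nabla^\ell\zeta|$ on a fixed ball containing $\Theta$ and its nearest points in $\bar S$. Taylor's formula gives $|\zeta|\le C\Upsilon_a\Phi^2$ on $\Theta$.

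By Lemmas 3(a) and 4,

$$n\,\mathbb E\mathcal Z_a((I-\Pi)e_\beta)^2\le Cm(a)Q_a(e_\beta)\le C^{|\beta|}m(a).$$

Summing over $\beta$ with weights $C^{|\beta|}/\sqrt{\beta!}$ by Minkowski's inequality gives $n\,\mathbb E\Upsilon_a^2\le Cm(a)$.

Both $\zeta$ and $\Phi$ vanish $G^*$-almost everywhere. Once $K\ge2\deg\Phi$, Lemma 4 therefore yields

$$\mathcal Z_a((I-\Pi)v')=\int\zeta\,d\hat G\le C\Upsilon_a\int\Phi^2\,d(\hat G-G^*)\le C\Upsilon_aQ_a(v')^{1/2}.$$

So (21) applies with $\xi_a=\xi_a(\mathcal U)+C\Upsilon_a$, for which $n\,\mathbb E\xi_a^2\le Cm(a)^{r+1}$. ∎

### A.3 Control of Hellinger divergence

We have $\mathfrak H_a^2(\hat G)\le N_a(\hat v)/2$. Both $\psi^v_{i,a}$ and $f_{G^*,i,a}$ solve $\partial_aF=\frac12\operatorname{div}\nabla F$. Integration by parts then gives $\partial_aN_a(v)=-Q_a(v)$. By (11), $N_a\le CQ_a$. For a window it follows that

$$N_{a_0}(v)=\int_{a_0}^{a_1}Q_a(v)\,da+N_{a_1}(v)\le2Q(v)+\int N_a(v)\,d\nu\le CQ(v).$$

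The losses are bounded, so the complement of $\mathcal G_n$ contributes $O(n^{-2})$. Thus (21) proves (7).

On $\mathcal V_K$, (14) gives $Q_a\le CKN_a$. By Grönwall's inequality,

$$N_1(v')+K^{-1}Q_1(v')\le Ce^{CK(a_0-1)}N_{a_0}(v').$$

The tail $v''$ contributes $t_n^2=o(1/n)$, and $\mathfrak F_1(\hat G)\le Q_1(\hat v)+Cn^{-1.2}$ on $\mathcal G_n$. This proves (8). ∎

### A.4 Control of Wasserstein distance

Work on $\mathcal G_n$ and put $\Delta=\hat G-G^*$. Let $L=\lfloor K_n/5\rfloor$ and $J=L/(e^2\max\{dM,1\})$. Expand the exponential and split the series at degree $L$. For $|z|\le J$, this gives

$$\Big|\int e^{\mathrm iz\cdot\theta}d\Delta\Big|\le Cn^{-0.4}L^L+2\sum_{k>L}\frac{(dMJ)^k}{k!}\le Ce^{-L},$$

because $L^L\le n^{1/5}$.

Fix a Schwartz probability density $\chi$ whose Fourier transform is supported in the unit ball, and let $\chi_J(x)=J^d\chi(Jx)$. Convolution with $\chi_J$ moves a probability measure by at most $C/J$ in $W_2$. By Villani [2008, Theorem 6.15],

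$$W_2^2(\hat G*\chi_J,G^**\chi_J)\le2\int|x|^2|\Delta*\chi_J|\,dx.$$

Fourier inversion bounds the integral over $|x|\le2M\sqrt d$ by $CJ^de^{-L}$. Outside this ball, $|x|\le2|x-\theta|$ for all $\theta\in\Theta$. The remaining integral is therefore at most $8\int|x|^2\chi_J\le C/J^2$. Since $J\asymp K_n$ and $W_2$ is bounded on $\mathcal P(\Theta)$, (9) follows. ∎

### A.5 The pooled objective

Write $f=\bar f_{G^*,a}$, $\hat f=\hat f_a$ and $u=\nabla\log(\bar f_{G,a}/f)$. Put

$$\hat U=\frac1n\sum_i\Sigma_i\varphi_h(\cdot-Y_i),\qquad U=\mathbb E\hat U,\qquad\hat A=\frac{\hat U}{\hat f},\qquad A=\frac Uf,\qquad\zeta=\nabla\hat f-\hat f\,\nabla\log f.$$

Both $\hat A$ and $A$ lie between $\underline\sigma I_d$ and $\bar\sigma I_d$. The field $A$ is the posterior mean of $\Sigma_i$ for a uniformly drawn index $i$. Its derivatives are multiples of joint posterior cumulants, so they are bounded. Expanding the square in (3) and integrating by parts gives

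$$\bar{\mathcal J}(G)-\bar{\mathcal J}(G^*)=\mathbb P_n\big[u^\top\Sigma_iu-2\nabla^*(Au)\big]-2\iint u^\top(\hat A-A)\zeta\,dy\,d\nu. \tag{23}$$

**The last term.** Consider $\Omega=\iint\mathcal E\,|\hat A-A|\,|\zeta|\,dy\,d\nu$, and put $\varrho=(1+|y|)h^{-(d+1)/2}$. At a fixed $y$, each of $\hat f-f$, $\hat U-U$ and $\zeta$ is an average of independent terms minus its mean. For $q\ge2$, the $q$th absolute power of the $i$th term is at most $C_q\varrho^q\varphi_h(y-Y_i)$. Rosenthal's inequality bounds the $L^q$ norm of each of the three by

$$C_q\,\varrho\,n^{-1}\big[(nf)^{1/2}+(nf)^{1/q}\big].$$

Where $nf\ge1$, use $q=40$ and the identity

$$\hat A-A=\big[(\hat U-U)-\hat A(\hat f-f)\big]/f.$$

Where $nf<1$, use $q=20$ and $|\hat A-A|\le C$. In both cases,

$$\big\||\hat A-A|\,|\zeta|\big\|_{L^{20}}\le C\varrho^2n^{-1}(nf)^{1/20}.$$

Integrating gives $\|\Omega\|_{L^{20}}\le C(a_0-1)^{-d-1}n^{-0.95}\le Cn^{-0.9}$. Hence $\Omega\le n^{-0.8}$ with probability at least $1-Cn^{-2}$.

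**The first term.** Redefine

$$N_a(v)=\|\bar\rho_a^v\|^2_{(a)},\qquad Q_a(v)=\langle\nabla\bar\rho^v_a,A\nabla\bar\rho^v_a\rangle_{(a)},\qquad\mathcal Z_a(v)=\frac1n\sum_i\eta^v_a(Y_i),$$

where $\eta_a^v=P_h\nabla^*(A\nabla\bar\rho^v_a)$. The densities of the $Y_i$ average to $\bar f_{G^*,1}$. Therefore $\mathbb E\mathcal Z_a(v)=0$ and $n\,\mathbb E\mathcal Z_a(v)^2\le\|\eta^v_a\|^2_{(1)}$.

Lemma 4 covers $\bar\rho$, so (17) holds and $|u|\le C\delta^{0.9}\mathcal E$. The last term of (23) is thus $O(\delta^{0.9}n^{-0.8})$.

The bracket in (23) has mean at least $\underline\sigma\bar{\mathfrak F}_\nu(G)$, and it satisfies the same Lipschitz bound in $W_1$ as $\ell_G$. Its linear part contributes $-2\mathcal Z(v)$. Its quadratic part is

$$\nabla\bar\rho^\top\Sigma_i\nabla\bar\rho+2\nabla^*(A\bar\rho\nabla\bar\rho),$$

which has mean $Q(v)$. Its remainder is $O(\delta^{2.7}\mathcal E)$. So (19) holds with the extra error $O(\delta^{0.9}n^{-0.8})$.

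This error is dominated by $\delta^{0.9}n^{-0.49}$, and it is $O(n^{-1.2})$ once $\delta^{0.9}\le Cn^{-0.4}$. Lemma 5 therefore holds, with its loss comparison replaced by $\bar{\mathfrak F}_\nu(\hat G)\le CQ(\hat v)+Cn^{-1.2}$.

Lemma 6(a) used only parts (a) and (b) of Lemma 3, which allow the weight $A$. Taking $r=d$ in it, (21) gives $\mathbb E[Q(\hat v)1_{\mathcal G_n}]\le CD_n/n$. The proof of (7) applies because $0\le-\partial_aN_a\le CQ_a$. Section A.4 used only the coordinate bound of Lemma 5. This proves Theorem 2(b). ∎

### A.6 Minimax lower bounds

In this section $N_a$, $Q_a$ and $\rho$ are the quantities of Section A.2.1 computed at the prior $\delta_0$. We apply them to signed measures $\Delta$ through $v(\Delta)$. Let $N^{(k)}(v)$ be $N_1$ evaluated on the degree-$k$ part of $v$. Orthogonality and scaling of Hermite polynomials give

$$N_a=\sum_ka^{-k}N^{(k)},\qquad Q_a=\sum_kk\,a^{-k-1}N^{(k)}.$$

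**Lemma 7** (Reduction to a trace). *Fix $\epsilon>0$. Let $\Gamma\subset\Theta$ contain $0$ and have $n^{o(1)}$ points. Let $\mathcal U$ be a linear space of signed measures on $\Gamma$ with total mass zero, such that*

$$\|\Delta\|_{\rm TV}\le n^{1/2-\epsilon}N_1(\Delta)^{1/2}\qquad\text{for all }\Delta\in\mathcal U.$$

*Let $w_k$ be the trace of $N^{(k)}$ relative to $N_1$ on $\mathcal U$. Then*

$$n\,\mathfrak R_\nu(\Gamma)\ge(1-o(1))\sum_kw_k\int ka^{-k-1}d\nu-o(1).$$

*Similarly, $n$ times the minimax risk for $\mathfrak H_a^2$ over $\mathcal P(\Gamma)$ is at least $(\frac18-o(1))\sum_kw_ka^{-k}-o(1)$.*

*Proof.* Choose a basis $(\Delta_j)$ of $\mathcal U$ that is orthonormal for $N_1$ and orthogonal for $Q$. With $p_n=n^{-\epsilon/2}$ and $b_n=n^{-1/2}\log n$, set

$$G_t=(1-p_n)\delta_0+p_n\operatorname{Unif}(\Gamma)+\sum_jt_j\Delta_j,\qquad|t_j|\le b_n.$$

The last sum has total variation at most $n^{-\epsilon+o(1)}\le p_n/|\Gamma|$. So $G_t$ is a probability measure, and $G_t\ge(1-p_n)\delta_0$. The ratio $R_t=f_{G_t,i,a}/\varphi_a$ satisfies

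$$R_t\ge1-p_n,\qquad|R_t-1|+|\nabla R_t|\le Cp_n\mathcal E,\qquad\partial_{t_j}R_t=\rho_j:=\rho_{i,a}^{v(\Delta_j)}.$$

We have $|v_\beta(\Delta_j)|\le\min\{C^{|\beta|},nB_\beta\}$. Split the series for $\rho_j$ at degree $4K_n$, and use (16) and Lemma 4. This gives $|\rho_j|+|\nabla\rho_j|\le n^{o(1)}\mathcal E$. Since $\partial_{t_j}s_{G_t}=\nabla(\rho_j/R_t)$, it follows that

$$\Big|s_{G_t}-s_{G_0}-\sum_jt_j\nabla\rho_j\Big|\le n^{-1/2-\epsilon/3}\mathcal E^2. \tag{24}$$

Consider the Hilbert norm with square $\frac1n\sum_i\int\|\cdot\|^2_{L^2(\varphi_a)}d\nu$. The loss under $G_t$ is at least $1-p_n$ times the squared distance in this norm. The $\nabla\rho_j$ are orthogonal, with squared norms $Q(\Delta_j)$. Given an estimator $\hat s$, let $\hat t_j$ be the coefficients of the projection of $\hat s-s_{G_0}$ onto them. By (24), the square root of its loss is at least

$$(1-p_n)^{1/2}\Big(\sum_jQ(\Delta_j)(\hat t_j-t_j)^2\Big)^{1/2}-o(n^{-1/2}).$$

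Draw the $t_j$ independently with density $b_n^{-1}\cos^2(\pi t/(2b_n))$ on $[-b_n,b_n]$. This density has Fisher information $\pi^2/b_n^2=o(n)$. The information about $t_j$ in the sample is at most $nN_1(\Delta_j)/(1-p_n)=n/(1-p_n)$.

The van Trees inequality [Gill and Levit, 1995] bounds the Bayes mean squared error below by the reciprocal of the sum of these two informations. Applied conditionally on the other coordinates, it gives $\mathbb E(\hat t_j-t_j)^2\ge(1-o(1))/n$. Finally, $\sum_jQ(\Delta_j)=\sum_kw_k\int ka^{-k-1}d\nu$.

For the Hellinger loss, choose the basis orthogonal for $N_a$ instead. The bound in (24) also holds for $|\sqrt{R_t}-\sqrt{R_0}-\frac12\sum_jt_j\rho_j|$, and the same argument applies. ∎

We shall use one interpolation estimate. The Lagrange polynomial $\prod_{l\ne j}(Lx-l)/(j-l)$ of the grid $\{0,1/L,\dots,1\}$ has absolute coefficient sum at most

$$\frac{(2L)^L}{j!\,(L-j)!}\le(4e)^L. \tag{25}$$

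**The full class.** Fix $\epsilon\in(0,1/2)$ and $\gamma\ge0$. Let $\Psi$ be a matrix with $\Psi[0,1]^d\subset\Theta$ and $\|\Psi^{-1}\|\le CK_n^\gamma$. Put

$$L=\lceil4K_n\rceil,\qquad K=\Big\lfloor\frac{(1-\epsilon)K_n}{1+2\gamma}\Big\rfloor,\qquad\Gamma=\Psi\{0,1/L,\dots,1\}^d.$$

For $v\in\mathcal V_K$, consider the linear functional on polynomials that maps $\theta^\beta$ to $\sqrt{\beta!}\,v_\beta$ when $1\le|\beta|\le K$, and to zero otherwise. Let $\Delta^v$ give each node of $\Gamma$ the value of this functional on that node's tensor Lagrange polynomial in $\Psi^{-1}\theta$.

Interpolation reproduces polynomials of degree at most $L$. So $\Delta^v$ has mass zero, and $v(\Delta^v)$ agrees with $v$ up to degree $L$. By (25) and Lemma 4,

$$\|\Delta^v\|_{\rm TV}\le C^LK_n^{\gamma K}\sqrt{K!}\;N_1(v)^{1/2}\le n^{(1-\epsilon)/2+o(1)}N_1(v)^{1/2}.$$

Hence (16) gives $N_1(v)\le N_1(\Delta^v)\le(1+n^{-2})N_1(v)$. Lemma 7 therefore applies to $\mathcal U=\{\Delta^v:v\in\mathcal V_K\}$, with $\epsilon/3$ in place of $\epsilon$, and

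$$w_k\ge(1-o(1))\binom{k+d-1}{d-1}\qquad\text{for }1\le k\le K.$$

Take $\gamma=0$ and $\Psi=MI_d$, and use (22). Since $\epsilon$ is arbitrary, this proves the lower bound in (6). It also proves the Hellinger lower bound, because $\sum_{1\le k\le K}k^{d-1}a^{-k}\asymp m(a)^d$.

**Smooth curves.** In the same construction, take $\gamma=dq+1$ and

$$(\Psi x)_1=\frac M2\sum_{l=1}^dx_l(L+1)^{1-l},\qquad(\Psi x)_l=\frac M2K_n^{-\gamma}x_l\quad(l\ge2).$$

The first coordinates of the nodes are distinct and at least $\frac M2(L+1)^{-d}$ apart. Their other coordinates are at most $MK_n^{-\gamma}/2$. A sum of disjoint smooth bumps therefore gives a graph $S_n\subset\Theta$ through $\Gamma$, with $C^q$ norm $O(K_n^{dq-\gamma})=o(1)$. Since $K\asymp_qK_n$, we have $\tau_K\asymp_q\tau_{K_n}$. This proves Theorem 3(b).

**Semialgebraic sets.** By cell decomposition, the projection of $S$ onto some $r$ coordinates contains a cube. A known translation does not change the losses. After translating and doubling $M$, we may assume that the cube is $[0,c]^r$ and that $0\in S$ lies above its corner $0$.

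Let $J$ be the largest power of two with $rJ\le K_n/2$. Lift each point of $c\{0,1/J,\dots,1\}^r$ to one point of $S$, lifting $0$ to $0$. For each power of two $j\le J$, let $\mathcal U_j$ be the space of zero-mass signed measures on the lifted subgrid of mesh $c/j$. Then $\dim\mathcal U_j\ge j^r$. Integrating the Lagrange polynomials against $\Delta$, and using (25) and Lemma 4, gives

$$\|\Delta\|_{\rm TV}\le C^j\sqrt{(rj)!}\;N_1(\Delta)^{1/2}\qquad\text{for }\Delta\in\mathcal U_j.$$

For $j=J$ the factor is at most $n^{1/4+o(1)}$, so Lemma 7 applies to $\mathcal U=\mathcal U_J$.

We also have $N^{(k)}(\Delta)\le C^k\|\Delta\|_{\rm TV}^2/k!$. For a large constant $C_1$, it follows that $\sum_{k>C_1j}N^{(k)}\le\frac14N_1$ on $\mathcal U_j$. Hence $\sum_{k\le C_1j}w_k\ge\frac34j^r$.

On the other hand, the form $\sum_{k\le x}N^{(k)}$ is dominated by $N_1$. By the first fact in Section A.2.5, its rank on $\mathcal U$ is at most $Cx^r$. So $\sum_{k\le x}w_k\le Cx^r$ for all $x>0$. For a small constant $c_1$, we conclude that

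$$\sum_{c_1j<k\le C_1j}w_k\ge j^r/2.$$

For each $a$, choose $j\asymp m(a)$ with $j\le m(a)$. Then $\sum_kw_kka^{-k-1}\ge c\,m(a)^{r+1}$. Lemma 7 completes the proof of Theorem 3(a).

**Deconvolution.** We use the standard moment-matching argument. Let $L=\lceil2K_n\rceil$, and place the $\operatorname{Binomial}(L,1/2)$ weights on the points $(jM/L,0,\dots,0)$, $0\le j\le L$. Let $G_+$ and $G_-$ be this law conditioned on $j$ being even and odd, respectively.

Their moments agree below degree $L$, and $W_2(G_+,G_-)\ge M/L$. By (16) and Lemma 4, the $\chi^2$ divergence for each observation is at most $n^{-2+o(1)}$. The two laws of the sample are therefore at total variation distance $o(1)$. Le Cam's two-point bound shows that the order in (9) is minimax. This completes the proof of Theorem 2(a). ∎

### A.7 Reduction with homoscedastic noise

Theorem 1 is the case $\Sigma_i=\Sigma$ of Theorem 2(a). ∎
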